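# Approximate Parameter Symmetries Can Approach Exact Ones More Slowly Than Any Computable Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter symmetries can be learned by minimizing differential residuals for loss invariance and the action law. Small residuals control finite composition errors, but their relation to the distance from an exact symmetry has remained open. We study this distance in the uniform norm, for smooth maps supported in a fixed ball and having a fixed Lipschitz bound on their generators. The loss is assumed smooth and of constant rank on the ball. The distance tends to zero with the residuals, and for the group $\mathbb R$ it does so linearly. For $\mathbb R^2$, we prove that the worst-case convergence is slower than every computable rate, whenever the loss has rank at least two and level sets of dimension at least $21$. A sigmoid network with twelve hidden units and two data points already meets these conditions. The proof stores the counters of a universal machine in rotation numbers, which every nearby exact symmetry must update without error.

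## 1 Introduction

Continuous parameter symmetries move the weights of a network within a level set of its loss. When they depend on the data, they are difficult to derive by hand. Zhao, Dehmamy, Walters and Yu (2026) therefore learn them. They characterize symmetries by two differential equations and train a smooth map to make both residuals small. Their Proposition 5.1 shows that, for Lipschitz generators, uniform residuals of size $\varepsilon$ give loss and composition errors of size $O(\varepsilon)$ on bounded group paths.

This guarantee compares the learned map with itself. To conclude that a symmetry has been found, one also needs an exact symmetry near the learned map. Zhao et al. note in their Appendix A.4 that this conclusion needs further assumptions. The natural candidates are a bounded parameter region and a well-conditioned loss.

In this paper, we show that these assumptions give convergence, but that with two commuting generators they give no computable error bound. Consider any algorithm that takes a desired accuracy $1/N$ and returns a positive residual tolerance. For all large $N$, some map meets that tolerance and is still $1/N$ away from every exact symmetry. The network, batch, group, parameter region and Lipschitz constant stay fixed throughout.

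Our main contributions, for a loss that is smooth and of constant rank on a ball, are:

- Convergence of approximate symmetries supported in the ball to exact ones under a fixed Lipschitz bound, with a linear rate for the group $\mathbb R$.
- A lower bound excluding every computable rate for groups with a direct factor $\mathbb R^2$, when the rank is at least two and the level sets have dimension at least $21$.
- The corresponding lower bound for almost commuting $1$-Lipschitz vector fields supported in the unit ball of $\mathbb R^d$, $d\ge21$.

## 2 Related Work

**Discovering symmetry.** Lie generators have been extracted from trained networks (Moskalev et al., 2022) and learned from data (Yang et al., 2023). Recent work on parameter space studies exact symmetries (Gegenfurtner et al., 2026; Nguyen and Montúfar, 2026). The closest work to ours is Zhao et al. (2026), whose residuals and Lipschitz hypothesis we adopt.

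**Stability of algebraic relations.** Almost homomorphisms between compact Lie groups are close to homomorphisms (Grove et al., 1974). Almost commuting self-adjoint matrices are close to commuting ones (Lin, 1997), at a square-root rate (Kachkovskiy and Safarov, 2016). Permutations admit a polynomial rate (Becker and Mosheiff, 2021). Instability for unitary matrices (Voiculescu, 1983) and undecidability for approximate representations (Slofstra, 2019) both use unbounded dimension. We know of no earlier uncomputable rate for a single commutation relation in fixed dimension.

**Computation by flows.** Smooth dynamical systems can simulate Turing machines (Moore, 1991; Cardona et al., 2021). On a compact domain such simulations are fragile, and robustness to noise typically makes reachability decidable (Asarin and Bouajjani, 2001). Our simulation survives perturbations that commute exactly with a second flow. We use Minsky's (1961) counter machines, Bennett's (1973) device of recording a history to make steps invertible, and Schwartzman's (1957) asymptotic cycles. Calegari (2006) earlier used group relations to force exact constraints on rotation numbers.

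## 3 Approximate and Exact Parameter Symmetry

This section defines the distance to an exact symmetry and states our bounds on it.

### 3.1 Residuals and Distance

Fix a batch, and let $L$ be the resulting vector of losses or outputs, as a function of $\theta\in\mathbb R^p$. Fix a closed ball $\mathcal B$ near which $L$ is smooth and $DL$ has constant rank $k\ge1$. The level sets there have dimension $d=p-k$. Also fix $K>0$ and a connected matrix Lie group $G$, with the Frobenius norm on its Lie algebra $\mathfrak g$.

Let $a\colon G\times\mathbb R^p\to\mathbb R^p$ be smooth, with $a(g,\theta)=\theta$ whenever $g=I$ or $\theta\notin\mathcal B$. Its generators are $v_h(\theta)=D_ga|_{I,\theta}(h)$. We call $a$ an *$\varepsilon$-symmetry* if, for every unit $h\in\mathfrak g$, the field $v_h$ is $K$-Lipschitz and

$$\big\|D_ga|_{g,\theta}(hg)-v_h(a(g,\theta))\big\|\le\varepsilon\qquad(g\in G,\ \theta\in\mathbb R^p),\tag{1}$$

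$$\big\|DL|_\theta[v_h(\theta)]\big\|\le\varepsilon\qquad(\theta\in\mathcal B).\tag{2}$$

These are the hypotheses of Zhao et al.'s Proposition 5.1, with exact identity and bounded support.

An *exact symmetry* is a group action $b$ of $G$ on $\mathbb R^p$ with $L(b(g,\theta))=L(\theta)$. We require no regularity of $b$. Define

$$\operatorname{dist}(a)=\inf_{b\text{ exact}}\ \sup_{\|h\|\le1,\ \theta}\|a(\exp h,\theta)-b(\exp h,\theta)\|,$$

and let $\Delta(\varepsilon)$ be the supremum of $\operatorname{dist}(a)$ over all $\varepsilon$-symmetries.

### 3.2 How Fast the Distance Vanishes

**Proposition 3.1 (Convergence to exact symmetries).** *For every $G$, we have $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$. If $G\cong\mathbb R$, then*

$$\Delta(\varepsilon)\le(1+\sigma_*^{-1})\,\frac{e^K-1}{K}\,\varepsilon,$$

*where $\sigma_*$ is the minimum over $\mathcal B$ of the smallest nonzero singular value of $DL$.*

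The proof is in Appendix A. A second generator changes the rate completely. Below, a *computable function* is a total computable function with positive integer values.

**Theorem 3.2 (No computable rate).** *Suppose that $k\ge2$, $d\ge21$, and $G\cong\mathbb R^2\times G'$ for a Lie group $G'$, possibly trivial. For every computable function $f$ and all sufficiently large $N$,*

$$\Delta\big(1/f(N)\big)\ge1/N.$$

*The maps witnessing this bound have zero invariance residual (2).*

*Proof sketch.* Fix a universal two-counter machine. For an input $n$ on which it halts after $t$ steps, we construct two vector fields. The first runs the machine. The second rotates tori at speeds that encode the counters, and one further torus at a speed that decays with each step. After halting, commutation would force this last speed to grow without bound. We set it to zero instead, which costs a bracket exponentially small in $t$.

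An exact action cannot discard a nonzero rotation number, however small. Any sufficiently close exact action must follow the whole computation and then attain unbounded speed, which is impossible. The resulting lower bound on the distance depends only on $n$, while the residual tends to zero with $t$. Finally, $t$ outgrows every computable function of $n$. ∎

The groups covered include $\mathbb R^r$ for $r\ge2$, the positive rescalings of two or more ReLU units, and $\mathrm{GL}^+(2)\times\mathrm{GL}^+(2)$.

For a two-layer block $U\sigma(VX)$ with smooth $\sigma$, the output map is a submersion wherever $\sigma(VX)$ has full column rank. A scalar sigmoid network with twelve hidden units and two distinct scalar inputs has such points. There $p=24$, $k=2$ and $d=22$.

## 4 Building Almost Commuting Fields from Counter Machines

We first work in a single level set, modeled by $\mathbb R^d$ with $d\ge21$. Constants $c,C>0$ may depend on all fixed choices, but never on the machine's input $n$. Proofs are in Appendix B.

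### 4.1 The machine

A two-counter machine has a finite state set $Q$ and two nonnegative integer counters. An *instruction* is a triple $e=(q,\iota_1,\iota_2)$, where $\iota_i\in\{0,+\}$ records whether counter $i$ is zero. Each instruction is assigned a next state $q'(e)$ and increments $m_1(e),m_2(e)\in\{-1,0,1\}$, with $m_i(e)\ge0$ if $\iota_i=0$.

We assume that no instruction leads to the start state $q_0$, and that the halting state $q_H\ne q_0$ leads to itself with zero increments. Let $t(n)$ be the first time the run from $(q_0,n,0)$ reaches $q_H$.

**Lemma 4.1 (Long halting times).** *There is a machine such that, for every computable function $f$ and all large $n$, some $n'\le n$ satisfies $f(n)\le t(n')<\infty$.*

We fix this machine.

### 4.2 Encoding one step

Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Its larger eigenvalue is $\lambda=(3+\sqrt5)/2$.

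Choose an integer $\kappa\ge1$ and affine maps $S_e$ of $\mathbb R$ with slope $\lambda^{-\kappa}$, such that the intervals $S_e([-1,1])$ are disjoint subsets of $(-\frac14,\frac14)$. Put $m_0(e)=-1$ if the state of $e$ is $q_H$, and $m_0(e)=\kappa$ otherwise.

The configuration space is the $(d-1)$-manifold

$$P=Q\times\mathbb R^2\times(\mathbb T^2)^3\times\mathbb R^{d-9},$$

with coordinates $(q;\rho_1,\rho_2;\phi_0,\phi_1,\phi_2;y_0,\dots,y_{d-10})$. A counter value $j$ is represented by $\rho_i\approx\lambda^{-j}$. The coordinate $y_0$ records the history of the run.

Let $J_0=(\lambda^{-1/2},\lambda^{1/2})$ and $J_+=(-\lambda^{-1/2},\lambda^{-1/2})$. For $e=(q,\iota_1,\iota_2)$, let $D_e\subset P$ consist of the points with state $q$, with $\rho_i\in J_{\iota_i}$ for $i=1,2$, and with $|y_0|<1$. On $D_e$ define $T$ by

$$q\mapsto q'(e),\qquad\rho_i\mapsto\lambda^{-m_i(e)}\rho_i,\qquad\phi_i\mapsto A^{-m_i(e)}\phi_i,\qquad y_0\mapsto S_e(y_0),\tag{3}$$

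leaving the other $y_i$ unchanged. Then $T$ is an open embedding of $D=\bigsqcup_eD_e$ into $P$.

To turn $T$ into a flow, glue the tube $D\times(0,3)$ to the slab $P\times(-1,1)$. A tube point $(x,s)$ is identified with the slab point $(x,s)$ if $s<1$, and with $(Tx,s-3)$ if $s>2$. Call the result $\mathcal M$.

We use two compact sets:

$$P^\circ=\{|\rho_1|,|\rho_2|\le\lambda^{5/4},\ \|y\|_\infty\le\tfrac34\},$$

$$D^\circ=\{x\in P^\circ:\ \rho_1,\rho_2\in[\lambda^{-1/4},\lambda^{1/4}]\cup[-\lambda^{-3/4},\lambda^{-3/4}]\}\subset D.$$

Points of $T(D^\circ)$ lie in $P^\circ$ and satisfy $|\rho_i|\le\lambda^{1/4}$.

### 4.3 The rotating field

Fix $n$ with $t=t(n)<\infty$. Let $E\in\mathbb R^2$ satisfy $AE=\lambda E$ and $\|E\|=\lambda^{-\kappa}/100$. Write $E_i$ for the constant field $E$ on torus $i$. On $P$ we take

$$\xi=\sum_{i=0}^2\rho_iE_i+\sum_{i=1}^2\omega(\rho_i)\,\partial_{\rho_i}+\sum_i\beta(y_i)\,\partial_{y_i},\tag{4}$$

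where the functions $\omega$, $\beta$ and $\rho_0$ are as follows.

**Barriers.** The functions $\omega$ and $\beta$ will prevent perturbed trajectories from drifting. Fix a smooth $\omega_0$ supported in $(-\frac14,\frac14)$, with $\omega_0(x)=-x$ for $|x|\le\frac18$. Fix a smooth $\beta_0$ supported in $\{\frac14<|y|<\frac34\}$, with $\beta_0(y)=-\operatorname{sign}y$ for $\frac13\le|y|\le\frac23$. Set $\omega(0)=0$ and

$$\omega(\rho)=\rho\sum_{j\ge-n-t}\omega_0(\log_\lambda|\rho|-j),\qquad\beta=\sum_{|w|\le t}\lambda^{-\kappa|w|}\,\beta_0\circ S_w^{-1}.$$

Here $w$ ranges over words of instructions, including the empty word, and $S_w$ is the corresponding composition.

**The decaying speed.** Fix a bump function $B$ supported in $J_0$ and equal to $1$ on $[\lambda^{-1/4},\lambda^{1/4}]$. Fix a bump function $\tilde B$ supported in $(-1,1)$ and equal to $1$ on $[-\frac34,\frac34]$. Both take values in $[0,1]$. Let

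$$B_0=\mathbf 1[q=q_0]\,B(\lambda^n\rho_1)\,B(\rho_2)\,\tilde B(y_0).$$

Since $\lambda^{-j}J_0\subset J_+$ for $j\ge1$, the iterates of $T$ on $\operatorname{supp}B_0$ follow the run on input $n$. Let $B_j=B_0\circ T^{-j}$, extended by zero, and define

$$\rho_0=\sum_{j=0}^t\lambda^{-n-\kappa j}B_j.$$

Thus $\rho_0$ is a function on $P$, whereas $\rho_1$ and $\rho_2$ are coordinates.

**Proposition 4.2 (Almost commuting fields).** *The space $\mathcal M$ is diffeomorphic to an open subset of the unit ball of $\mathbb R^d$. Fix such an identification. For every halting input $n$ there are smooth fields $v_1,v_2$, supported in a fixed compact subset of $\mathcal M$, with*

$$\|v_i\|_{C^1}\le C,\qquad\|[v_1,v_2]\|_\infty\le C\lambda^{-t}.$$

*Let $\Phi_1,\Phi_2$ be their flows, and let $\Xi$ be the flow of $\xi$. Then $\Xi$ preserves $P^\circ$. For $x\in P^\circ$ and $|s|,|s+\sigma|\le\frac12$, in slab coordinates,*

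$$\Phi_1^\sigma(x,s)=(x,s+\sigma),\qquad\Phi_2^\tau(x,s)=(\Xi^\tau x,s).\tag{5}$$

*If also $x\in D^\circ$, then*

$$\Phi_1^{3-s}(x,s)=(Tx,0).\tag{6}$$

### 4.4 When no exact action is nearby

Fix a step size $\tau_0>0$. An *$\eta$-pseudo-orbit* is any map $u\colon\mathbb R^2\to\mathbb R^d$ such that

$$\|u(g+\tau\mathbf e_i)-\Phi_i^\tau(u(g))\|\le\eta\qquad\text{whenever }\|u(g)\|\le2,\ |\tau|\le\tau_0,\ i\in\{1,2\}.$$

Every orbit of an exact action close to the two flows is a pseudo-orbit. Let $z_n$ be the slab point with $q=q_0$, $\rho_1=\lambda^{-n}$, $\rho_2=1$, and all other coordinates zero.

**Proposition 4.3 (Halting excludes pseudo-orbits).** *There is $c=c(\tau_0)>0$ such that, for every halting input $n$, no $c\lambda^{-n}$-pseudo-orbit satisfies $u(0)=z_n$.*

The threshold does not depend on $t$. This already gives a statement that involves no loss.

**Corollary 4.4 (No computable rate for vector fields).** *Let $d\ge21$ and let $f$ be a computable function. For all large $N$, there are smooth $1$-Lipschitz fields $v_1,v_2$ supported in the unit ball of $\mathbb R^d$, with $\|[v_1,v_2]\|_\infty\le1/f(N)$, at uniform distance at least $1/N$ from every pair of Lipschitz fields whose flows commute.*

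## 5 From Vector Fields to Approximate Symmetries

We now place the construction in parameter space. By the constant rank theorem, some open subset of $\mathcal B$ has a chart onto $\mathbb R^k\times\mathbb R^d$, with coordinates $(Y,z)$, in which two points have equal loss exactly when they have equal $Y$. Fix a radial bump function $\mu(Y)\in[0,1]$, supported in the unit ball, with $\mu(0)=1$. Set

$$V_i(Y,z)=(0,\mu(Y)v_i(z)),\qquad\alpha(g,z)=\Phi_1^{g_1}\Phi_2^{g_2}z,$$

$$a^0(g,(Y,z))=\big(Y,\alpha(\mu(Y)g,z)\big).$$

The map $a^0$ preserves the loss and has a small residual for bounded $g$. Condition (1), however, ranges over the whole group. To meet it, we let large group elements move $Y$ slowly out of the support of $\mu$. This is the only step that uses $k\ge2$.

**Proposition 5.1 (Residuals on the whole group).** *Let $k\ge2$ and $8\le t(n)<\infty$. There is a smooth map $a\colon\mathbb R^2\times\mathbb R^p\to\mathbb R^p$ that fixes all points outside a fixed compact subset of the chart, agrees with $a^0$ for $\|g\|\le1$, and satisfies*

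$$\|\partial_{g_i}a(g,\theta)-V_i(a(g,\theta))\|\le C/\ln t\qquad\text{for all }g,\theta,i.$$

Appendix C proves this proposition and deduces Theorem 3.2 and Corollary 4.4.

## 6 Discussion

Residual bounds with Lipschitz generators control composition errors linearly. For the group $\mathbb R$, on a ball where the loss has constant rank, they also control the distance to an exact symmetry linearly. Under the hypotheses of Theorem 3.2, no computable function of the residuals that tends to zero bounds this distance. A quantitative guarantee for learning several commuting generators must therefore use more information than the residuals and a Lipschitz constant.

Our examples are worst-case constructions, and we do not claim that training finds them. Their generators are smooth, but their second derivatives are not uniformly bounded. We leave open whether higher derivative bounds, mean-square distance, or level sets of small dimension permit a computable rate.

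## References

- E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.
- O. Becker and J. Mosheiff. Abelian groups are polynomially stable. *IMRN*, 2021.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- D. Calegari. Dynamical forcing of circular groups. *Trans. AMS*, 2006.
- R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas. Constructing Turing complete Euler flows in dimension 3. *PNAS*, 2021.
- J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- K. Grove, H. Karcher and E. Ruh. Jacobi fields and Finsler metrics on compact Lie groups with an application to differentiable pinching problems. *Math. Ann.*, 1974.
- I. Kachkovskiy and Y. Safarov. Distance to normal elements in C\*-algebras of real rank zero. *J. AMS*, 2016.
- H. Lin. Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.*, 1997.
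- M. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. of Math.*, 1961.
- C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity*, 1991.
- A. Moskalev, A. Sepliarskaia, I. Sosnovik and A. Smeulders. LieGG: studying learned Lie group generators. *NeurIPS*, 2022.
- K. Nguyen and G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- S. Schwartzman. Asymptotic cycles. *Ann. of Math.*, 1957.
- W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi*, 2019.
- D. Voiculescu. Asymptotically commuting finite rank unitary operators without commuting approximants. *Acta Sci. Math. (Szeged)*, 1983.
- J. Yang, R. Walters, N. Dehmamy and R. Yu. Generative adversarial symmetry discovery. *ICML*, 2023.
- B. Zhao, N. Dehmamy, R. Walters and R. Yu. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527, 2026.

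# Appendix

## A Convergence to Exact Symmetries

*Proof of Proposition 3.1.* Let $a_j$ be $\varepsilon_j$-symmetries with $\varepsilon_j\to0$. It suffices to find a subsequence along which $\operatorname{dist}(a_j)\to0$.

The generators are uniformly Lipschitz and vanish outside $\mathcal B$. By Arzelà–Ascoli, along a subsequence they converge uniformly to Lipschitz fields $v_h$, linear in $h$, with $DL[v_h]=0$. The time-one map $\Psi_h$ of $v_h$ therefore preserves $L$. Applying (1) and Grönwall's inequality to $\tau\mapsto a_j(\exp(\tau h)g,\theta)$ gives

$$\sup_{\|h\|\le1,\ g,\ \theta}\|a_j(\exp(h)g,\theta)-\Psi_h(a_j(g,\theta))\|\to0.$$

Every $g\in G$ is a finite product of such exponentials. Hence $b(g,\cdot)=\lim_ja_j(g,\cdot)$ exists, and $b(\exp(h)g,\cdot)=\Psi_h\circ b(g,\cdot)$. It follows that $b$ is an exact symmetry. Taking $g=I$ in the display gives $\operatorname{dist}(a_j)\to0$.

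Now let $G\cong\mathbb R$, and let $v$ be the generator for a unit $h$. Its orthogonal projection $\bar v$ onto $\ker DL$ is smooth and compactly supported, and $\|\bar v-v\|\le\varepsilon/\sigma_*$ by (2). The flow of $\bar v$ is an exact symmetry. Its trajectories solve $\dot\theta=v(\theta)$ up to error $\varepsilon/\sigma_*$, and those of $a$ solve it up to error $\varepsilon$. Grönwall's inequality gives the bound. ∎

## B Building Almost Commuting Fields from Counter Machines

### B.1 Long halting times

We use the following theorem of Minsky (1961). For every partial computable function $\psi$, there is a two-counter machine that, started with counters $(2^x,0)$, halts with counters $(2^{\psi(x)},0)$ whenever $\psi(x)$ is defined.

*Proof of Lemma 4.1.* This is the usual busy beaver argument. Let $(\varphi_i)$ be a standard enumeration of the partial computable functions, and put $\langle i,j\rangle=2^i(2j+1)$. Apply Minsky's theorem to

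$$\psi(\langle i,j\rangle)=\langle i,j\rangle+\varphi_i(j),$$

adding a fresh start state. A counter changes by at most one per step. So $\varphi_i(j)\le t(2^{\langle i,j\rangle})<\infty$ whenever $\varphi_i(j)$ is defined.

Given $f$, choose $i$ such that $\varphi_i(j)=\max\{f(n):n\le2^{\langle j,j+1\rangle}\}$ for all $j$. For large $n$ there is $j\ge i$ with $2^{\langle i,j\rangle}\le n<2^{\langle i,j+1\rangle}$. Then $n'=2^{\langle i,j\rangle}$ works. ∎

### B.2 The two fields

*Proof of Proposition 4.2.*

**The embedding.** The gluing map is an open embedding of $D\times((0,1)\cup(2,3))$ into the slab. Its graph is closed in the product of the tube and the slab, because images of points with $s\to1$ or $s\to2$ leave every compact subset of the slab. Thus $\mathcal M$ is a Hausdorff manifold.

Since $T$ ignores $y_1,\dots,y_{d-10}$, we have $\mathcal M=\mathcal M_0\times\mathbb R^{d-10}$ with $\dim\mathcal M_0=10$. The gluing multiplies each of $\partial_s,\partial_{\rho_1},\partial_{\rho_2},\partial_{y_0}$, and each of the six eigendirections of the tori, by a positive number. So $T\mathcal M_0$ is a sum of oriented line bundles, and is trivial.

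By Whitney's theorem, $\mathcal M_0$ embeds properly in $\mathbb R^d$, as $d\ge21$. Its normal bundle is stably trivial and has rank $d-10>\dim\mathcal M_0$, so it is trivial. A tubular neighborhood identifies $\mathcal M$ with an open subset of $\mathbb R^d$, and hence of the open unit ball.

**Bounds on $\xi$.** The sums defining $\omega$ and $\beta$ are locally finite. Within each sum, the terms have disjoint supports and uniformly bounded derivatives.

The $B_j$ have disjoint supports, because $T$ is injective and $\operatorname{supp}B_0$ misses $T(D)$. At time $j$ the counters are at most $n+j$, so $\|\nabla B_j\|\le C\lambda^{n+\kappa j}$. Therefore $0\le\rho_0\le1$ and $\|\nabla\rho_0\|\le C$. Thus $\xi$ is smooth, with $C^1$ bounds independent of $n$ on each compact set.

We compare $\xi$ with its pullback $T^*\xi$ on $D_e$, term by term.

- The fields $\rho_1E_1$, $\rho_2E_2$ and $\beta(y_i)\partial_{y_i}$ for $i\ge1$ are invariant by (3).
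- Pulling back $\omega(\rho_i)\partial_{\rho_i}$ shifts the lower summation limit by at most one. The change is $O(\lambda^{-n-t})$.
- Pulling back $\beta(y_0)\partial_{y_0}$ gives the same sum over words of length at most $t-1$. The change is $O(\lambda^{-\kappa t})$.
- On $D$ we have $B_0\circ T=0$ and $B_j\circ T=B_{j-1}$ for $j\ge1$. Also $m_0=\kappa$ on $\operatorname{supp}B_j$ for $j<t$. Hence $T^*(\rho_0E_0)-\rho_0E_0=-\lambda^{-n-\kappa t}B_tE_0$.

Together these give

$$\|T^*\xi-\xi\|\le C\lambda^{-t}\quad\text{on }D.\tag{7}$$

For both $\xi$ and $T^*\xi$, the $\rho_i$-component vanishes unless $\log_\lambda|\rho_i|$ is at distance less than $\frac14$ from $\mathbb Z$. The $y_i$-component vanishes unless $|y_i|<\frac34$. In particular, $\Xi$ preserves $P^\circ$.

**Cut-offs.** Choose smooth compactly supported functions $\chi_P$ on $P$ and $\chi_D$ on $D$, equal to $1$ on $P^\circ$ and $D^\circ$ respectively. Take them to be products of functions of $\rho_1$, $\rho_2$ and the $y_i$, where each factor varies only where the corresponding component vanishes as just described. The endpoints defining $P^\circ$, $D^\circ$ and $D$ allow this, independently of $n$. Both functions are then annihilated by $\xi$, and on $D$ by $T^*\xi$.

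Let $\psi_1$ be a bump function supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\psi_2$ be a bump function supported in $(0,3)$ and equal to $1$ on $[\frac12,\frac52]$. Extend $\chi_1=\chi_P(x)\psi_1(s)$ from the slab, and $\chi_2=\chi_D(x)\psi_2(s)$ from the tube, by zero. Put

$$\chi=1-(1-\chi_1)(1-\chi_2),$$

and fix a smooth compactly supported $\chi'$ on $\mathcal M$ that equals $1$ near $\operatorname{supp}\chi$.

**The fields.** Let $\psi_3(s)$ be smooth, equal to $0$ for $s\le1$ and to $1$ for $s\ge2$. Define $\hat\xi=\xi$ on the slab, and $\hat\xi=(1-\psi_3)\xi+\psi_3T^*\xi$ on the tube. These definitions agree under the gluing, and $\hat\xi$ annihilates $\chi$. Set

$$v_1=\chi\,\partial_s,\qquad v_2=\chi'\hat\xi.$$

Their bracket is $\chi\,\psi_3'(s)(T^*\xi-\xi)$ on the tube and zero elsewhere. The required bounds follow from (7) and the compactness of $\operatorname{supp}\chi'$.

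Finally, $\chi=\chi'=1$ on $P^\circ\times[-\frac12,\frac12]$ in the slab and on $D^\circ\times[\frac12,\frac52]$ in the tube. This gives (5) and (6). ∎

### B.3 Rotation numbers follow the computation

*Proof of Proposition 4.3.* Suppose that $u$ is an $\eta$-pseudo-orbit with $u(0)=z_n$ and $\eta=c\lambda^{-n}$. We derive a contradiction when $c$ is small enough.

Give the slab its flat product metric, with different states at distance at least one. Near $P^\circ\times[-\frac12,\frac12]$, this metric is comparable to the Euclidean one. Iterate the pseudo-orbit inequality a bounded number of times, and use (5), (6) and the Lipschitz bounds. This gives $\eta'=C\eta$ with the following properties. If $u(g)=(x,s)$ with $x\in P^\circ$ and $|s|\le\frac14$, then:

- **(a)** For $|\sigma|\le\frac14$, the point $u(g+(\sigma,1))$ lies in the slab within $\eta'$ of $(\Xi^1x,s+\sigma)$.
- **(b)** If $x\in D^\circ$, the point $u(g+(3-s,0))$ lies in the slab within $\eta'$ of $(Tx,0)$.

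**Rows.** A *row* is a sequence $(g_l)_{l\ge0}$ in $\mathbb R^2$ satisfying

$$g_{l+1}=g_l+(\sigma_l,1),\qquad u(g_l)=(x_l,s_l),$$

$$x_l\in P^\circ,\qquad\|y(x_l)\|_\infty\le\tfrac23,\qquad|\sigma_l|,|s_l|\le\eta'.$$

By (a), in every row

$$x_{l+1}\text{ is within }\eta'\text{ of }\Xi^1x_l,\qquad|s_{l+1}-s_l-\sigma_l|\le\eta'.\tag{8}$$

In particular, the state is constant along a row. The time-one map of $\beta$ sends $[-\frac23,\frac23]$ into $[-\frac13,\frac13]$, so $\|y(x_l)\|_\infty\le\frac12$ for $l\ge1$.

For $i=0,1,2$, let $\delta_{i,l}\in\mathbb R^2$ be the shortest vector representing $\phi_i(x_{l+1})-\phi_i(x_l)$. By (4) and (8),

$$\|\delta_{i,l}-\bar\rho_{i,l}E\|\le\eta',\qquad\bar\rho_{i,l}=\int_0^1\rho_i(\Xi^\tau x_l)\,d\tau.\tag{9}$$

Since $|\bar\rho_{i,l}|\le\lambda^{5/4}<4$, we have $\|\delta_{i,l}\|\le5\|E\|$. Define the *rotation numbers* of the row by

$$R_i=\limsup_{\ell\to\infty}\frac1\ell\sum_{l<\ell}\frac{\langle\delta_{i,l},E\rangle}{\|E\|^2}.$$

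They satisfy $|R_i|\le5$, and deleting an initial segment of the row does not change them.

**Step 1: the first row.** Put $g_0=0$ and choose $\sigma_l=-s_l$ inductively. Let $J=[\lambda^{-1/32},\lambda^{1/32}]$, and consider the set

$$\{q=q_0,\ \rho_1\in\lambda^{-n}J,\ \rho_2\in J,\ \|y\|_\infty\le\tfrac12\}.$$

On each of the two intervals, the flow of $\omega$ contracts $\log_\lambda\rho_i$ toward its midpoint at a fixed rate. The set is therefore forward invariant under $\Xi$. Moreover, $\Xi^1$ maps it into its interior with a margin of at least a fixed multiple of $\lambda^{-n}$. For small $c$, property (a) shows that every $x_l$ stays in this set and that $|s_l|\le\eta'$.

We have constructed a row. On the set above $\rho_0=\lambda^{-n}$, so (9) gives

$$R_1\in\lambda^{-n}J',\qquad R_2\in J',\qquad R_0>0,\qquad\text{where }J'=[\lambda^{-1/16},\lambda^{1/16}].$$

**Step 2: rotation numbers decide the zero tests.** Take any row, an index $i\in\{1,2\}$, and a threshold

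$$\vartheta\in\{\lambda^{1/8},\ \lambda^{-1/8},\ \lambda^{-7/8},\ -\lambda^{-7/8}\}.$$

The time-one map of $\omega$ is increasing. It moves $\vartheta$ by a nonzero amount that does not depend on $n$. By (8), one of the two closed half-lines ending at $\vartheta$ is never left by the sequence $\rho_i(x_l)$ once entered. Hence the sequence eventually stays in one of the two half-lines.

Trajectories of a flow on the line are monotone. So $\bar\rho_{i,l}$ lies between $\rho_i(x_l)$ and $\rho_i(\Xi^1x_l)$, and the latter is within $\eta'$ of $\rho_i(x_{l+1})$. By (9), $R_i$ is within $C\eta$ of the half-line in which the sequence stays. Applying this to the four thresholds, for small $c$ we obtain:

- If $R_i\in J'$, then eventually $\rho_i(x_l)\in[\lambda^{-1/8},\lambda^{1/8}]$.
- If $R_i\in\lambda^{-j}J'$ for some $j\ge1$, then $0<R_i\le\lambda^{-15/16}$, so eventually $|\rho_i(x_l)|\le\lambda^{-7/8}$.

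Say that a row *represents* the configuration $(q,j_1,j_2)$ if its state is $q$ and $R_i\in\lambda^{-j_i}J'$ for $i=1,2$. Let $e$ be the instruction of that configuration. After deleting an initial segment, such a row satisfies $x_l\in D^\circ\cap D_e$ and $\|y(x_l)\|_\infty\le\frac12$ for all $l$.

**Step 3: rotation numbers are updated exactly.** For a row as at the end of Step 2, put $g'_l=g_l+(3-s_l,0)$. By (b), the point $u(g'_l)=(x'_l,s'_l)$ is within $\eta'$ of $(Tx_l,0)$. Thus $x'_l\in P^\circ$, $\|y(x'_l)\|_\infty\le\frac23$ and $|s'_l|\le\eta'$. The new increments are $\sigma'_l=\sigma_l+s_l-s_{l+1}$, and (8) gives $|\sigma'_l|\le\eta'$. So $(g'_l)$ is a row with the same constant $\eta'$, and its state is $q'(e)$.

Write $\phi_i(x'_l)=A^{-m_i(e)}\phi_i(x_l)+\zeta_{i,l}$ with $\|\zeta_{i,l}\|\le\eta'$. Then

$$\delta'_{i,l}=A^{-m_i(e)}\delta_{i,l}+\zeta_{i,l+1}-\zeta_{i,l}.$$

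Indeed, the two sides agree modulo $\mathbb Z^2$, and each has norm at most $5\lambda^\kappa\|E\|+2\eta'<\frac14$. The errors telescope when we sum over $l$. Since $A$ is symmetric and $AE=\lambda E$, we obtain

$$R'_i=\lambda^{-m_i(e)}R_i\qquad(i=0,1,2).\tag{10}$$

The new row therefore represents the next configuration of the machine.

**Step 4: the contradiction.** The conditions on $c$ in Steps 2 and 3 do not depend on the row. By induction, we obtain rows representing every configuration of the run, continued indefinitely in state $q_H$. By Step 1 and (10), $R_0$ remains positive. After time $t$, it is multiplied by $\lambda$ at every step. This contradicts $|R_0|\le5$. ∎

## C From Vector Fields to Approximate Symmetries

### C.1 Residuals on the whole group

*Proof of Proposition 5.1.* We work in the chart $(Y,z)$. Each map of parameter space defined below sends one fixed compact convex set into itself and fixes its complement pointwise. Passing to the original parameters therefore changes only the constants.

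**Bounded group elements.** We have $\partial_{g_1}\alpha=v_1(\alpha)$. The difference $\zeta=\partial_{g_2}\alpha-v_2(\alpha)$ vanishes at $g_1=0$ and satisfies

$$\partial_{g_1}\zeta=Dv_1(\alpha)\,\zeta-[v_1,v_2](\alpha).$$

By Grönwall's inequality,

$$\|\partial_{g_i}\alpha-v_i(\alpha)\|\le C\lambda^{-t}e^{C\|g\|}.\tag{11}$$

The same bound holds for $\partial_{g_i}a^0-V_i(a^0)$.

**A slow motion of the loss coordinates.** Put $\epsilon=2/\ln t\le1$, and define

$$\gamma(r)=\frac{2\epsilon\operatorname{arsinh}r}{\sqrt{1+\epsilon^2\operatorname{arsinh}^2r}},\qquad\Gamma(x)=\gamma(\|x\|)\frac{x}{\|x\|},\qquad\Gamma(0)=0.$$

The function $\gamma$ is odd and analytic, with positive derivative. So $\Gamma$ is a diffeomorphism from $\mathbb R^2$ onto the open disc of radius $2$. At radius $r$, the radial and tangential eigenvalues of $D\Gamma$ satisfy

$$\gamma'(r)\le\frac{2\epsilon}{\sqrt{1+r^2}},\qquad\frac{\gamma(r)}r\le2\epsilon.\tag{12}$$

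The inverse relation is $r=\sinh\big(\gamma/(\epsilon\sqrt{4-\gamma^2})\big)$. Hence both eigenvalues, as functions of $\gamma$, vanish to infinite order at $\gamma=2$. Constant fields pushed forward by $\Gamma$ therefore extend smoothly by zero outside the disc.

Split $Y=(Y',Y'')\in\mathbb R^2\times\mathbb R^{k-2}$. Suppressing the dependence on $Y''$, put

$$\Lambda(x)=\mu(\Gamma(x),Y'')\,x.$$

This vanishes unless $\gamma(\|x\|)\le1$. Since $\mu$ is radial, $\mu(\Gamma(x),Y'')$ depends on $x$ only through $\gamma(\|x\|)$. With (12), we get

$$\|\Lambda\|\le e^{1/\epsilon}=\sqrt t,\qquad\|D\Lambda(x)-\mu(\Gamma(x),Y'')I\|\le C\epsilon.\tag{13}$$

Fix a smooth compactly supported function $\nu(Y'',z)\in[0,1]$ that equals $1$ when $\|Y''\|\le1$ and $\|z\|\le1$. For $\|Y'\|<2$, write $x=\Gamma^{-1}(Y')$ and define

$$a^1(g,(Y',Y'',z))=\Big(\Gamma\big(x+\nu(Y'',z)g\big),\ Y'',\ \alpha\big(\Lambda(x+g)-\Lambda(x),z\big)\Big).$$

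For $\|Y'\|\ge2$, let $a^1(g,\cdot)$ fix the point.

This map is smooth across $\|Y'\|=2$. Its first component is the time-one flow of a smooth field. For bounded $g$ and large $\|x\|$, its last component equals $z$. Also $a^1(0,\cdot)=\mathrm{id}$.

We claim that

$$\|\partial_{g_i}a^1-V_i(a^1)\|\le C\epsilon\qquad\text{everywhere.}\tag{14}$$

The $Y$-component is at most $2\epsilon$ by (12). If $\|Y'\|\ge2$, $\|Y''\|>1$ or $\|z\|>1$, the $z$-components of both terms vanish. Otherwise $\nu=1$, and (11) and (13) bound the $z$-component by

$$C\epsilon+C\lambda^{-t}e^{C\sqrt t}\le C'\epsilon.$$

This proves (14).

**Patching.** For $\|g\|\le2$, both $a^0$ and $a^1$ satisfy (14), and they agree at $g=0$. Grönwall's inequality along rays gives $\|a^0-a^1\|\le C\epsilon$ there.

Fix a smooth $\psi(g)\in[0,1]$ that equals $0$ for $\|g\|\le1$ and $1$ for $\|g\|\ge2$. Put $a=(1-\psi)a^0+\psi a^1$. Since the $V_i$ are uniformly Lipschitz, $a$ satisfies (14) with a larger constant. Extend it by the identity outside the chart. ∎

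### C.2 Proof of the lower bounds

*Proof of Theorem 3.2.* Let $\pi\colon G\to\mathbb R^2$ be the projection. For an input with $8\le t(n)<\infty$, take $a$ from Proposition 5.1 and set

$$a_n(g,\theta)=a(\tau_1\pi(g),\theta).$$

Choose $\tau_1>0$, independently of $n$, so small that the generators of $a_n$ for unit $h$ are $K$-Lipschitz. These generators are linear combinations of $V_1$ and $V_2$, so the residual (2) is zero. The residual (1) is at most $C/\ln t(n)$.

Choose $\tau_0\in(0,1]$ so small that, for $|\tau|\le\tau_0$, the elements $\tau\mathbf e_i/\tau_1$ of the factor $\mathbb R^2\subset G$ have the form $\exp h$ with $\|h\|\le1$.

Suppose that an exact symmetry $b$ is within $\eta$ of $a_n$ in the supremum defining $\operatorname{dist}$. Consider the orbit

$$\theta(g)=b\big(g/\tau_1,(0,z_n)\big),\qquad g\in\mathbb R^2\subset G.$$

Whenever $\theta(g)$ lies in the chart, loss invariance gives $\theta(g)=(0,u(g))$ for some $u(g)\in\mathbb R^d$. Otherwise let $u(g)$ be any point of norm $3$.

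If $\|u(g)\|\le2$ and $|\tau|\le\tau_0$, the action law shows that $\theta(g+\tau\mathbf e_i)$ is within $\eta$ of

$$a^0(\tau\mathbf e_i,\theta(g))=(0,\Phi_i^\tau u(g)).$$

This point lies in a fixed compact subset of the chart. For small $\eta$, it follows that $u$ is a $C\eta$-pseudo-orbit with $u(0)=z_n$. Proposition 4.3 now gives

$$a_n\text{ is a }\frac{C}{\ln t(n)}\text{-symmetry},\qquad\operatorname{dist}(a_n)\ge c\lambda^{-n}\ge c\,3^{-n}.\tag{15}$$

We may take $C$ and $1/c$ to be positive integers. Given a computable function $f$, the function

$$\tilde f(n)=\max_{N\le3^{n+1}/c}3^{Cf(N)+2}$$

is computable. For large $N$, let $n$ be the largest integer with $3^n\le cN$. Lemma 4.1 gives $n'\le n$ with $\tilde f(n)\le t(n')<\infty$. By (15), the map $a_{n'}$ is a $1/f(N)$-symmetry with $\operatorname{dist}(a_{n'})\ge1/N$. ∎

*Proof of Corollary 4.4.* Multiply the fields of Proposition 4.2 by a constant $\tau_0$ that makes them $1$-Lipschitz. Their bracket is at most $C\lambda^{-t}\le C'/\ln t$ for $t\ge8$.

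Suppose that two Lipschitz fields with commuting flows lie within $\eta$ of the scaled fields. By Grönwall's inequality, their joint orbit through $z_n$ is a $2\eta$-pseudo-orbit after rescaling time by $\tau_0$. Proposition 4.3 forces $\eta\ge c\lambda^{-n}$. Choosing the input as in the preceding proof gives the result. ∎
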